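# A Short Convergence Proof for a Successive Linear Programming Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

J. Zhang proved in 1983 that, for continuously differentiable data and a bounded constrained level set, an infinite run of a successive linear programming method has a limit point which is a constrained stationary point of the exact penalty function. We give a shorter proof for the same algorithm, assuming only continuously differentiable data and bounded iterates. For every small $\delta$, some iteration has step bound at least $\delta$ and predicted reduction $o(\delta)$. Testing one step of length $\delta$ at that iteration bounds the difference quotient which defines Clarke's directional derivative. The proof uses no criticality measure, no limiting subproblem, no formula for the generalized gradient and no convexity of the model.

## KEY WORDS

Successive linear programming; exact penalty function; trust region; generalized directional derivative; stationary points; convergence

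## §1 Introduction

We are concerned with the nonlinear program

$$\begin{aligned}
\min\quad & F(x)=f(x_1)+px_2\\
\text{s.t.}\quad & G_i(x)=0,\quad i=1,\dots,r,\\
& G_i(x)\le 0,\quad i=r+1,\dots,h,\\
& Ax\le c,
\end{aligned}\tag{1.1}$$

where $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^m$ and $G_i(x)=g_i(x_1)+q^{(i)}x_2-b_i$. Throughout, $f$ and the $g_i$ are continuously differentiable on $\mathbb R^n$. Juxtaposition of vectors denotes the scalar product, and $\|\cdot\|$ is the maximum norm.

Successive linear programming (SLP) goes back to Griffith and Stewart [1] and was developed further in [2]. Zhang [3] analyzed a version, devised with Kim and Lasdon (see also [4]), which combines an exact penalty function with an adjustable step bound. The main result [3, Theorem 4.5] says that, if the constrained level set of the starting point is bounded, an infinite run has a limit point which is stationary for the penalty problem. The proof estimates the reduction ratio near each nonstationary point, makes the estimate uniform by a finite covering, and then studies an auxiliary subproblem at a limit point. It also depends on an explicit formula for the generalized gradient.

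Two more economical arguments are known for theorems of this type. Fletcher [5] distinguishes subsequences on which the step bounds tend to zero from those on which they stay away from zero, and gives a separate limit argument for each. The other argument, the shortest we know, uses a criticality measure $\Psi(x)$, the largest model reduction available at $x$ in a region of fixed size; see [6], [7], [8], [9]. In addition to Taylor's formula and an analysis of the update rule, it needs three facts:

1. The predicted reduction is at least a multiple of $\Psi(x)\min(1,\alpha)$, where $\alpha$ is the step bound. This comes from convexity of the model.
2. The function $\Psi$ is lower semicontinuous, although the feasible set of the subproblem moves with $x$.
3. At a zero of $\Psi$, the penalty function has no feasible descent direction.

The proof given here needs none of these facts and has only one limit argument. We fix a length $\delta$, which plays no part in the algorithm, and find an iteration whose step bound is at least $\delta$ and whose predicted reduction is $o(\delta)$. This takes no more work than the usual analysis of the update rule. The three facts are then replaced by a feasibility check and the single inequality (4.4).

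Several ingredients are borrowed. The induction which keeps the step bound from falling is classical in trust-region theory, where it is run against a gradient norm or criticality measure; see [10, §6.4] and the recent account [11]. Reading stationarity off Clarke's difference quotient is the device of Audet and Dennis [12] for pattern search, and it has been used for derivative-free trust-region methods [13]. In those works the small lengths are produced by the algorithm itself. That a small model reduction signals near-stationarity, for models accurate to first order, is a theme of Drusvyatskiy, Ioffe and Lewis [14], who use Ekeland's principle. Our contribution is to run the classical induction against the free length $\delta$ (Lemma 4.2), so that the device of [12] applies whether or not the step bounds tend to zero.

In §2 we define stationary points and recall a criterion for them. The algorithm is stated in §3, and the theorem is proved in §4.

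## §2 Stationary Points of the Exact Penalty Function

Fix positive weights $\omega_1,\dots,\omega_h$. The exact penalty function of (1.1) is

$$P(x)=F(x)+\sum_{i=1}^{r}\omega_i|G_i(x)|+\sum_{i=r+1}^{h}\omega_i\max(0,G_i(x)),\tag{2.1}$$

and it is to be minimized over $\Omega'=\{x:Ax\le c\}$. The function $P$ is locally Lipschitz. Its generalized directional derivative and generalized gradient are

$$P^\circ(x;v)=\limsup_{y\to x,\ \delta\downarrow0}\frac{P(y+\delta v)-P(y)}{\delta},\tag{2.2}$$

$$\partial P(x)=\{\zeta:\ \zeta v\le P^\circ(x;v)\text{ for all }v\}.$$

We use only one result of nonsmooth analysis [15, Proposition 2.1.2]: for a locally Lipschitz function $P$, the set $\partial P(x)$ is nonempty, compact and convex, and

$$P^\circ(x;v)=\max_{\zeta\in\partial P(x)}\zeta v.\tag{2.3}$$

Let $a_i$ be the rows of $A$, and for $x\in\Omega'$ let $I'(x)=\{i:a_ix=c_i\}$. As in [3], put

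$$D(x)=\partial P(x)+\Big\{\sum_{i\in I'(x)}\lambda_ia_i:\ \lambda_i\ge0\Big\},\qquad
\Omega^*=\{x\in\Omega':0\in D(x)\}.$$

The elements of $\Omega^*$ are the *constrained stationary points* of $P$. The following separation argument is standard, and also occurs in [3].

**Proposition 2.1** Let $x\in\Omega'$. Suppose that $P^\circ(x;v)\ge0$ for every $v$ satisfying

$$\|v\|=1,\qquad a_iv\le0\quad\text{for all } i\in I'(x).\tag{2.4}$$

Then $x\in\Omega^*$.

**Proof**

A finitely generated cone is closed [16, Theorem 19.1] and $\partial P(x)$ is compact, so the convex set $D(x)$ is closed. If $0\notin D(x)$, separation gives a unit vector $v$ with $sv<0$ for all $s\in D(x)$. Take $s=\zeta+\lambda a_i$, with $\zeta\in\partial P(x)$ and $i\in I'(x)$, and let $\lambda\to\infty$. This shows that $v$ satisfies (2.4). But $\partial P(x)\subset D(x)$, so (2.3) gives $P^\circ(x;v)<0$, a contradiction. ∎

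## §3 The Successive Linear Programming Algorithm

The model of $P(x+d)$ is obtained by linearizing $F$ and the $G_i$ at $x$:

$$\begin{aligned}
R(x,d)={}&F(x)+\nabla F(x)d+\sum_{i=1}^{r}\omega_i|G_i(x)+\nabla G_i(x)d|\\
&+\sum_{i=r+1}^{h}\omega_i\max\big(0,\,G_i(x)+\nabla G_i(x)d\big).
\end{aligned}\tag{3.1}$$

Here $d=(d_1,d_2)\in\mathbb R^n\times\mathbb R^m$. The algorithm is that of [3], unchanged.

**SLP Algorithm**

1° Choose $x^{(1)}\in\Omega'$ and constants $\alpha_1>0$, $M>0$, $\gamma>1$ and $0<\rho_1<\rho_2<1$. Put $k=1$.

2° Let $d^{(k)}$ be any optimal solution of

$$\min\ R(x^{(k)},d)\quad\text{s.t.}\quad\|d_1\|\le\alpha_k,\quad\|d_2\|\le M,\quad x^{(k)}+d\in\Omega'.\tag{3.2}$$

3° Form the actual and predicted reductions

$$\Delta P^{(k)}=P(x^{(k)})-P(x^{(k)}+d^{(k)}),\qquad \Delta R^{(k)}=P(x^{(k)})-R(x^{(k)},d^{(k)}).$$

Stop if $\Delta R^{(k)}=0$. Otherwise put $\sigma_k=\Delta P^{(k)}/\Delta R^{(k)}$.

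4° Put

$$\alpha_{k+1}=\begin{cases}\alpha_k/\gamma,&\sigma_k<\rho_1,\\ \alpha_k,&\rho_1\le\sigma_k\le\rho_2,\\ \gamma\alpha_k,&\sigma_k>\rho_2,\end{cases}
\qquad
x^{(k+1)}=\begin{cases}x^{(k)},&\sigma_k\le0,\\ x^{(k)}+d^{(k)},&\sigma_k>0.\end{cases}$$

Increase $k$ by one and go to 2°.

The feasible set of (3.2) is compact and contains $d=0$, and $R(x,0)=P(x)$. Hence $d^{(k)}$ exists and $\Delta R^{(k)}\ge0$. It follows that $P(x^{(k)})$ is nonincreasing and that all iterates lie in the constrained level set

$$L(x^{(1)})=\{x\in\Omega':P(x)\le P(x^{(1)})\}.$$

## §4 Convergence

In this section we assume that the set $X$ of iterates is bounded. This holds if $L(x^{(1)})$ is bounded, and also if the algorithm stops. We measure the error of the model by the nondecreasing function

$$e(t)=\sup\{|P(x+d)-R(x,d)|:\ x\in X,\ \|d_1\|\le t,\ \|d_2\|\le M\}.\tag{4.1}$$

The first lemma is the usual Taylor estimate.

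**Lemma 4.1** The function $e$ is finite, and $e(t)=o(t)$ as $t\downarrow0$.

**Proof**

Write $g_0=f$ and $\omega_0=1$. The functions $|\cdot|$ and $\max(0,\cdot)$ have Lipschitz constant 1, and linearization is exact in $x_2$. Therefore

$$|P(x+d)-R(x,d)|\le\sum_{i=0}^h\omega_i\,|g_i(x_1+d_1)-g_i(x_1)-\nabla g_i(x_1)d_1|.$$

By the mean value theorem, the $i$-th remainder equals $[\nabla g_i(x_1+\theta_id_1)-\nabla g_i(x_1)]d_1$ for some $\theta_i\in[0,1]$. Both claims follow, since each $\nabla g_i$ is bounded and uniformly continuous on bounded sets. ∎

Consequently the quantity

$$\eta(\delta)=\delta^2+\frac{e(\gamma\delta)}{1-\rho_1}\qquad(\delta>0)\tag{4.2}$$

is positive and is $o(\delta)$ as $\delta\downarrow0$.

**Lemma 4.2** For every $\delta\in(0,\alpha_1]$ there is an iteration $k$ with

$$\alpha_k\ge\delta\qquad\text{and}\qquad\Delta R^{(k)}\le\eta(\delta).\tag{4.3}$$

**Proof**

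Suppose there is none, and consider an iteration with $\alpha_k\ge\delta$. Then $\Delta R^{(k)}>\eta(\delta)$, so the algorithm does not stop there. We claim that $\alpha_{k+1}\ge\delta$. This is clear if $\alpha_k\ge\gamma\delta$. Otherwise

$$1-\sigma_k=\frac{P(x^{(k)}+d^{(k)})-R(x^{(k)},d^{(k)})}{\Delta R^{(k)}}\le\frac{e(\gamma\delta)}{\eta(\delta)}<1-\rho_1,$$

and the step bound is not reduced.

By induction the run is infinite, with $\alpha_k\ge\delta$ and $\Delta R^{(k)}>\eta(\delta)$ for all $k$. Since $\alpha_k$ does not tend to zero, $\sigma_k\ge\rho_1$ infinitely often. Each such iteration lowers $P$ by more than $\rho_1\eta(\delta)$, and no iteration raises it. This is impossible, because $P$ is bounded on $X$. ∎

**Theorem 4.3** Let $f$ and the $g_i$ be continuously differentiable, and let the iterates of the SLP algorithm be bounded, as they are when $L(x^{(1)})$ is bounded. If the sequence $\{x^{(k)}\}$ is infinite, it has a limit point in $\Omega^*$. If the algorithm stops, its last iterate is in $\Omega^*$.

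**Proof**

Take $\delta_j\downarrow0$ with $\delta_j\le\min(\alpha_1,M)$. Let $k_j$ satisfy (4.3) for $\delta=\delta_j$, and put $y_j=x^{(k_j)}$. After passing to a subsequence, $y_j\to x^*\in\Omega'$.

Since $\Delta R^{(k_j)}\to0$, an index $k$ with $\Delta R^{(k)}>0$ occurs only finitely often among the $k_j$. Thus in an infinite run $k_j\to\infty$ and $x^*$ is a limit point of $\{x^{(k)}\}$, while in a finite run $x^*$ is the last iterate.

Let $v$ satisfy (2.4) at $x^*$. Then $y_j+\delta_jv\in\Omega'$ for large $j$. Indeed, $a_i(y_j+\delta_jv)\le a_iy_j\le c_i$ for $i\in I'(x^*)$, and $a_i(y_j+\delta_jv)\to a_ix^*<c_i$ for the other $i$. As $\delta_j\le\min(\alpha_{k_j},M)$, the step $\delta_jv$ is feasible in subproblem (3.2) at iteration $k_j$. Its model reduction is therefore at most $\Delta R^{(k_j)}\le\eta(\delta_j)$, and so

$$\frac{P(y_j+\delta_jv)-P(y_j)}{\delta_j}\ \ge\ \frac{R(y_j,\delta_jv)-P(y_j)-e(\delta_j)}{\delta_j}\ \ge\ -\frac{\eta(\delta_j)+e(\delta_j)}{\delta_j}.\tag{4.4}$$

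The right side tends to zero. By definition (2.2), $P^\circ(x^*;v)\ge0$, and Proposition 2.1 gives $x^*\in\Omega^*$. ∎

The first conclusion contains Theorem 4.5 of [3]. The second is the finite termination statement of [3, Theorem 4.1].

**Remark** The formulas (2.1) and (3.1) entered this section only through Lemma 4.1. The rest of the proof applies word for word to any locally Lipschitz $P$ and any model $R$, provided that $R(x,0)=P(x)$, the subproblems have optimal solutions, and the conclusion of Lemma 4.1 holds. For example, one may add $\theta(x)\|d_1\|^2$ to (3.1), with $\theta$ an arbitrary bounded function. The resulting model need be neither convex in $d$ nor continuous in $x$. So the properties behind facts 1 and 2 of §1 are not used even implicitly. Other convergence theories for general nonsmooth models can be found in [17], [18].

## REFERENCES

1. Griffith, R.E., and Stewart, R.A., "A Nonlinear Programming Technique for the Optimization of Continuous Processing Systems," *Management Science*, Vol. 7 (1961), pp. 379–392.

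2. Palacios-Gomez, F., Lasdon, L., and Engquist, M., "Nonlinear Optimization by Successive Linear Programming," *Management Science*, Vol. 28 (1982), pp. 1106–1120.

3. Zhang, J., "A Successive Linear Programming Method and Its Convergence on Nonlinear Problems," Research Report CCS 450, Center for Cybernetic Studies, The University of Texas at Austin, January 1983.

4. Zhang, J., Kim, N.-H., and Lasdon, L., "An Improved Successive Linear Programming Algorithm," *Management Science*, Vol. 31 (1985), pp. 1312–1331.

5. Fletcher, R., "A Model Algorithm for Composite Nondifferentiable Optimization Problems," *Mathematical Programming Study*, Vol. 17 (1982), pp. 67–76.

6. Yuan, Y., "Conditions for Convergence of Trust Region Algorithms for Nonsmooth Optimization," *Mathematical Programming*, Vol. 31 (1985), pp. 220–228.

7. Byrd, R.H., Gould, N.I.M., Nocedal, J., and Waltz, R.A., "On the Convergence of Successive Linear-Quadratic Programming Algorithms," *SIAM Journal on Optimization*, Vol. 16 (2005), pp. 471–489.

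8. Cartis, C., Gould, N.I.M., and Toint, Ph.L., "On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming," *SIAM Journal on Optimization*, Vol. 21 (2011), pp. 1721–1739.

9. Burke, J.V., and Engle, A., "Line Search and Trust-Region Methods for Convex-Composite Optimization," arXiv:1806.05218 (2018).

10. Conn, A.R., Gould, N.I.M., and Toint, Ph.L., *Trust-Region Methods* (SIAM, Philadelphia, 2000).

11. Rieussec, J., and Bastin, F., "Structural Conditions on Trust-Region Radius Updates. Part I: First-Order Convergence and Complexity," arXiv:2606.30202 (2026).

12. Audet, C., and Dennis, J.E., Jr., "Analysis of Generalized Pattern Searches," *SIAM Journal on Optimization*, Vol. 13 (2003), pp. 889–903.

13. Liuzzi, G., Lucidi, S., Rinaldi, F., and Vicente, L.N., "Trust-Region Methods for the Derivative-Free Optimization of Nonsmooth Black-Box Functions," *SIAM Journal on Optimization*, Vol. 29 (2019), pp. 3012–3035.

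14. Drusvyatskiy, D., Ioffe, A.D., and Lewis, A.S., "Nonsmooth Optimization Using Taylor-like Models: Error Bounds, Convergence, and Termination Criteria," *Mathematical Programming*, Vol. 185 (2021), pp. 357–383.

15. Clarke, F.H., *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

16. Rockafellar, R.T., *Convex Analysis* (Princeton University Press, Princeton, N.J., 1970).

17. Dennis, J.E., Jr., Li, S.-B., and Tapia, R.A., "A Unified Approach to Global Convergence of Trust Region Methods for Nonsmooth Optimization," *Mathematical Programming*, Vol. 68 (1995), pp. 319–346.

18. Qi, L., and Sun, J., "A Trust Region Algorithm for Minimization of Locally Lipschitzian Functions," *Mathematical Programming*, Vol. 66 (1994), pp. 25–43.
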